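# A Square-Root Law for the Orbital Angular Momentum Drift of Rate-Limited Space Manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lagrange–Poincaré–Kepler Equations (LPKE) place a free-floating space manipulator on a prescribed Kepler orbit by assuming that its orbital angular momentum is conserved. This article determines how long that assumption lasts in the exact field of a point-mass Earth, with no other external forces. Let $\varepsilon$ be the ratio of the system's radius to the semi-major axis. The size of the gravity-gradient torque permits a relative drift of order $\varepsilon^2t$. We prove that with bounded joint rates the drift is only $O(\varepsilon^2\sqrt t+\varepsilon^3t)$, for every manipulator and every spatial motion, as long as the orbital energy and angular momentum stay near their initial values. The proof extends the Clebsch–Brun integral of rigid-body dynamics to a balance law for deformable bodies.

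Neither term can be improved in general. When the rate limit is sufficiently large, two classes of nondegenerate manipulators attain the first term up to times of order $\varepsilon^{-2}$, and an explicit five-joint chain attains both up to times of order $\varepsilon^{-3}$. On a circular orbit with a fixed rate limit, the Kepler solution locates the center of mass to within one system radius for a time of order $\varepsilon^{-2/3}$. For nondegenerate planar arms with a sufficiently large rate limit, no orbit model independent of the joint motion improves this order.

**Keywords:** Space Robotics; Geometric Mechanics; Orbit–Attitude Coupling; Gravity Gradient; Model Error

## 1. Introduction

On-orbit servicing requires models that couple the orbit, the base attitude and the arm, yet remain inexpensive to propagate. Monazzah Moghaddam and Chhabra [1] obtained such a model by embedding the closed-form Kepler solution in their Lagrange–Poincaré equations for vehicle-manipulator systems [2]. The resulting LPKE rest on Assumption 1 of [1], which conserves the orbital angular momentum of the locked system. The orbit is then known before the joint motion is chosen. Gravity, however, conserves only the sum of the orbital angular momentum and the spin, and an arm can exchange one for the other.

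This exchange has a long history. Sincarsin and Hughes [3] studied gravitational orbit–attitude coupling for large spacecraft. Murakami [4], Martinez-Sanchez and Gavit [5], and Landis and Hrach [6] proposed changing an orbit through the gravity gradient, notably by reeling a tether. The closest general treatment is that of Harte and Gaffney [7]. They regard the quadrupole moment as a freely switched control, optimize torque-free maneuvers, and discuss the spin-up that accompanies any change of orbital angular momentum. Harte and Dwyer [8] classify the instantaneous forces and torques that an extended body can produce. In robotics, Zhang *et al.* [9] simulate a slow arm that exploits the gravity-gradient torque. For bodies that change shape, the only general bound on the accumulated exchange that we know of comes from integrating the largest torque, and is linear in time.

Much more is known for rigid bodies. Hitzl and Breakwell [10] averaged the torque on a tumbling satellite, both near and away from resonance, and Benettin and Fassò [11] proved long-time stability estimates for fast rotations. These analyses need a fixed inertia tensor, whereas an arm can supply energy and sustain a resonance. Our starting point is a different rigid-body fact. A body turning about a fixed center of mass in a constant tidal field has an additional quadratic integral. This is due to Clebsch [12] and Brun [13], and was extended to all quadratic potentials by Bogoyavlensky [14]. We show that when the body deforms and moves along its orbit, the quadrupole torque changes this quantity at a rate bounded independently of the spin.

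Write $\nu$ for the joint-rate limit in units of the orbital rate, and put

$$\sigma(t)=\min\{t,\sqrt{\nu t}\}.$$

The article makes four contributions.

1. **We prove a square-root bound for every manipulator.** For $\nu,t\ge1$, the orbital angular momentum drifts by $O(\varepsilon^2\sigma+\varepsilon^3t)$ while the orbital energy and angular momentum stay near their initial values (Theorem 1).
2. **We show that nondegenerate arms attain the square root.** For large $\nu$, the order $\varepsilon^2\sigma$ is reached up to times of order $\varepsilon^{-2}$. One class of arms reaches it from every initial state of bounded spin, and a second from planar ones (Theorem 2).
3. **We find the best possible accuracy of a prescribed orbit.** On a circular orbit, the Kepler solution has position error $O(\varepsilon^2t\sigma)$. For nondegenerate planar arms and large $\nu$, every prescribed orbit has a worst-case error of this order, once $t$ is large and while the error is small (Theorem 3).
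4. **We show that the linear term is necessary.** A five-joint chain attains it through an octupole resonance. At a fixed, sufficiently large rate limit, the guaranteed lifetime of order $\varepsilon^{-3}$ for the conservation assumption is therefore optimal (Theorem 4).

Section 2 gives the exact equations of motion. Section 3 describes the orbits and manipulators considered, and Section 4 states the results. Section 5 evaluates the bound in low Earth orbit, and Section 6 concludes. The main proofs are in the appendices.

## 2. Preliminaries of Orbit–Attitude Coupling

The manipulator is a chain of rigid bodies with $n$ revolute joints. Each joint angle $q_i$ ranges over a closed interval or a circle. We choose units in which the total mass, the Earth's gravitational parameter and the initial semi-major axis equal one, so that one orbit lasts $2\pi$. For $a\in\mathbb R^3$, let $\tilde a$ be the matrix of $a\times(\cdot)$.

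A material point is located at $r+\varepsilon y$, with $y=Rx(q)$. Here $r$ is the Center of Mass (CoM), $R\in\mathbf{SO}(3)$ is the base attitude, $\int x\,dm=0$, and $|x|\le1$ in every shape. The locked inertia in the base frame and in space is

$$I(q)=\int(|x|^2\mathbb I_3-xx^T)\,dm,\qquad J=RIR^T .$$

We assume that it is positive definite. Its eigenvalues are at most one.

The spin is $S=\int y\times\dot y\,dm$, and the locked angular velocity is $\omega=J^{-1}S$. The rotational mechanical connection, with columns $\mathcal A_i$, is defined by $\mathcal A\dot q=I^{-1}\int x\times\dot x\,dm$. With $g(p)=-p/|p|^3$, the exact equations are

$$\ddot r=\int g(r+\varepsilon y)\,dm,\qquad \dot S=\tau:=\frac1\varepsilon\int y\times g(r+\varepsilon y)\,dm,\qquad \dot R=\tilde\omega R-R\,\widetilde{\mathcal A\dot q}. \tag{1}$$

The input is the joint motion. It is *$\nu$-limited* if it is Lipschitz with $|\dot q_i|\le\nu$ for all $i$. No limit is placed on joint accelerations or torques. By (1), the orbital angular momentum $\mu=r\times\dot r$ satisfies

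$$\mu(t)-\mu(0)=-\varepsilon^2\big(S(t)-S(0)\big). \tag{2}$$

Let $\gamma=r/|r|$ be the local vertical and $b=R^T\gamma$ its expression in the base frame. The potential energy is $-1/|r|+\varepsilon^2W$, where $W=W_2+\varepsilon W_3+O(\varepsilon^2)$ together with its derivatives, and

$$W_2=\frac{3\gamma\cdot J\gamma-\operatorname{tr}J}{2|r|^3},\qquad W_3=\frac1{2|r|^4}\int\big(5(y\cdot\gamma)^3-3|y|^2\,y\cdot\gamma\big)\,dm. \tag{3}$$

The torque splits as

$$\tau=\tau_2+\tau',\qquad \tau_2=\frac{3}{|r|^3}\,\gamma\times J\gamma,\qquad |\tau'|\le\frac{3\varepsilon}{(|r|-\varepsilon)^4}. \tag{4}$$

To obtain the last bound, note that the third derivative of $1/|p|$ along a unit vector is at most $6/|p|^4$ in modulus, by the Legendre expansion. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [15]. Hence $\|D^2g(p)\|\le6/|p|^4$, and Taylor's formula gives (4).

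## 3. Kinematics of Rate-Limited Space Manipulators in Orbit

Fix the manipulator and two numbers $e_{\max}<1$ and $S_{\max}$. Initial states have eccentricity $e_0\le e_{\max}$ and $|S(0)|\le S_{\max}$. Positive constants such as $c$ and $C$, and those implicit in $O(\cdot)$, depend only on these fixed data. In particular, they do not depend on $\nu$, $\varepsilon$ or $t$. Throughout, $\varepsilon$ is below a sufficiently small constant.

### 3.1 Orbital Motion

Let $H=\frac12|\dot r|^2-1/|r|$ and $z=\mu(0)/|\mu(0)|$. Define

$$\mathcal K=\{(r,\dot r):\ |H-H(0)|\le d_0,\ |\mu-\mu(0)|\le d_0\},\qquad d_0=\tfrac14\sqrt{1-e_{\max}^2}.$$

This is a compact set of elliptic states, on which $|\gamma\cdot z|\le\frac12$. Let $C_1$ bound $|\tau|$ on $\mathcal K$. Since $\dot H$ and $\dot\mu$ are $O(\varepsilon^2)$, there is $c_*\in(0,1]$ such that every joint motion keeps both deviations below $d_0/2$ up to the time

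$$T_\varepsilon=c_*\varepsilon^{-2}.$$

**Lemma 1** (Sweep of the local vertical). *There is $\alpha_0>0$ with the following property. If the orbit stays in $\mathcal K$ during a unit time interval and $s(t)$ is a unit vector with $|\dot s|\le\alpha_0$, then $|\gamma\times s|\ge\alpha_0$ on a subinterval of length $\alpha_0$.*

*Proof.* On $\mathcal K$, the speed $|\dot\gamma|=|\mu|/|r|^2$ is bounded above and below, and $\ddot\gamma$ is bounded. So the values $\gamma_1,\gamma_2$ at two times a small fixed distance apart satisfy $|\gamma_1\times\gamma_2|\ge c$. Every unit vector $s$ satisfies $|\gamma_1\times\gamma_2|\le|\gamma_1\times s|+|\gamma_2\times s|$. Hence $|\gamma\times s|\ge c/2-\alpha_0$ at one of these times. Since $\gamma\times s$ is uniformly Lipschitz, the claim holds for small $\alpha_0$. ∎

### 3.2 Space Manipulator Kinematics

Write $\dot y=\omega\times y+w$, where $w$ is the deformation velocity. Then

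$$\|w\|^2:=\int|w|^2dm=\dot q^T\hat M\dot q,$$

where $\hat M$ is the reduced manipulator mass matrix of [1, 2] in our units. The length of the joint path in this metric is $L(t)=\int_0^t\|w\|\,dt'$. A $\nu$-limited motion has $L(t)\le C\nu t$.

We will use the adjugate $B=\operatorname{adj}J=(\det J)J^{-1}$. By (1),

$$\dot B=[\tilde\omega,B]+R\Big(\sum_i\dot q_iN_i\Big)R^T,\qquad N_i(q):=\frac{\partial\operatorname{adj}I}{\partial q_i}-[\tilde{\mathcal A}_i,\operatorname{adj}I]. \tag{5}$$

The next two definitions are needed only for the lower bounds.

**Definition 1.** A manipulator is of *type S* if it has an interior shape $q_*$ such that:

- (S1) every change of base attitude is produced, at zero spin, by a joint loop at $q_*$ of uniformly bounded length;
- (S2) the map $b\mapsto(b\cdot N_i(q_*)b)_{i=1}^n$ on the unit sphere has finite level sets.

**Definition 2.** A manipulator is of *type P* if one joint has a stroke, with the other joints locked, such that:

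- (P1) the mass distributions on the two sides of the joint are mirror symmetric about a common plane normal to its axis;
- (P2) the two in-plane principal moments stay distinct, and their axes turn through more than $\pi/2$ when the stroke is executed at zero spin.

A state is *planar* if the shape lies on this stroke, the mirror plane is the orbital plane, and $S$ is parallel to $z$. By symmetry, moving only this joint keeps the state planar.

**Remark 1.** Two rank tests suffice for type S. Condition (S1) holds if the curvature of $\mathcal A$ takes two independent values at $q_*$, by the Chow–Rashevskii theorem [16]. Condition (S2) holds if $\mathbb I_3,N_1,\dots,N_n$ span at least five dimensions. Indeed, an infinite level set forces the quadratic forms $N_i-c_i\mathbb I_3$ to share a factor, by Bézout's theorem, and such forms span at most three dimensions. An example of type P is a cube carrying a radial rod in a mid-plane, hinged about the central axis normal to that plane, with a long enough stroke.

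## 4. Space Manipulator Dynamics Relative to the Kepler Orbit

Define

$$F=|S|^2-\frac{3}{|r|^3}\,\gamma\cdot B\gamma .$$

For locked joints, fixed $r$ and $\tau'=0$, this is the Clebsch–Brun integral.

**Lemma 2** (Balance law). *Along every solution of (1),*

$$\dot F=-\frac3{|r|^3}\sum_i\dot q_i\;b\cdot N_ib+\frac3{|r|^4}\big(5(\gamma\cdot\dot r)\gamma-2\dot r\big)\cdot B\gamma+2S\cdot\tau', \tag{6}$$

*and $\big|\sum_i\dot q_i\,b\cdot N_ib\big|\le4\|w\|$.*

*Proof.* See Appendix A. ∎

The spin enters the right side of (6) only through the small torque $\tau'$. This is the source of the square root.

**Theorem 1 (Square-root bound).** *Consider any manipulator and any Lipschitz joint motion. If $|r|\ge\rho+\varepsilon$ and $|\dot r|\le v$ on $[0,t]$, with $\rho>0$, then*

$$|S(t)|\le\Big(|S(0)|^2+\frac{3+12L(t)}{\rho^3}+\frac{9vt}{\rho^4}\Big)^{1/2}+\frac{3\varepsilon t}{\rho^4}. \tag{7}$$

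*In particular, for $\nu,t\ge1$, every $\nu$-limited motion whose orbit stays in $\mathcal K$ on $[0,t]$ satisfies*

$$|\mu(t)-\mu(0)|\le C\big(\varepsilon^2\sigma(t)+\varepsilon^3t\big). \tag{8}$$

*Proof.* See Appendix B. ∎

For $1\le t\le T_\varepsilon$, the orbit stays in $\mathcal K$ automatically and $\varepsilon t\le\sqrt t\le\sigma(t)$. The drift is then $O(\varepsilon^2\sigma)$. The next theorem matches this order in $\varepsilon$, $\nu$ and $t$.

**Theorem 2 (Attainment of the square root).** *Let the manipulator be of type S, or of type P with a planar initial state. There are constants $\nu_0,c>0$ such that, for every $\nu\ge\nu_0$, some $\nu$-limited motion satisfies*

$$|\mu(t)-\mu(0)|\ge c\,\varepsilon^2\sigma(t)\qquad\text{for all }1\le t\le T_\varepsilon.$$

*For type P, each sign is realized by a planar motion with $\pm z\cdot(S(t)-S(0))\ge c\,\sigma(t)$ on this interval.*

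*Proof.* See Appendix C. The construction combines zero-spin reorientation [16] with cyclic pumping, as used for tethers [5–7]. Lemma 2 makes the pumping work without any control of the tumbling motion. ∎

We now turn to position. Let $r_K(t)$ be the Kepler solution with the initial data of the CoM.

**Theorem 3 (Accuracy of a prescribed orbit).**

*(i) For every manipulator, every $\nu\ge1$ and every $\nu$-limited motion,*

$$|r(t)-r_K(t)|\le C\varepsilon^2t\,\big(\sigma(t)+e_0t\big)\qquad\text{for }1\le t\le T_\varepsilon.$$

*(ii) Let the manipulator be of type P with a planar initial state. There are constants $t_0,c,c'>0$ such that, for every $\nu\ge\nu_0$, two $\nu$-limited motions from this state satisfy*

$$|r_+(t)-r_-(t)|\ge c\,\varepsilon^2t\,\sigma(t)$$

*whenever $t\ge t_0$, $e_0t\le c'\sigma(t)$ and $\varepsilon^2t\,\sigma(t)\le c'$. Any predicted position that does not depend on the joint motion misses one of them by at least half this distance.*

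*Proof.* See Appendix D. ∎

Setting both bounds equal to a multiple of $\varepsilon$ gives the prediction horizon.

**Corollary 1.** *Consider a type P manipulator in a planar state on a circular orbit, with $\nu\ge\nu_0$. The longest time for which one curve stays within $\varepsilon$ of the CoM under all $\nu$-limited motions is, up to constant factors,*

$$\max\{\varepsilon^{-1/2},\ \nu^{-1/3}\varepsilon^{-2/3}\}.$$

*The Kepler solution attains this order.*

**Remark 2.** Integrating the largest torque guarantees only the horizon $\varepsilon^{-1/2}$. To exceed Corollary 1, an orbit model must use information about the motion being executed, and the spin is enough. Compute $\mu$ from (2) and advance the mean longitude along the initial ellipse at the rate $(|\mu(0)|/|\mu|)^3$. By (11) in Appendix D, the error on a circular orbit is then $O(\varepsilon^2t+\varepsilon^4t^3)$. This gives a horizon of at least $c\,\varepsilon^{-1}$ for every $\nu$.

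For fixed $\nu$, inequality (8) shows that changing $\mu$ by a fixed amount within $\mathcal K$ takes a time of order at least $\varepsilon^{-3}$. If the cancellation in Lemma 2 extended to all multipoles, this time would be of order $\varepsilon^{-4}$. It fails already for the octupole.

**Theorem 4 (Necessity of the linear term).** *There are a serial manipulator with five continuously rotating joints, a rate limit $\nu$, and constants $c,c'>0$ with the following property. For every small $\varepsilon$, some $\nu$-limited motion starts with zero spin on a circular orbit, keeps the orbit in $\mathcal K$, and satisfies*

$$|\mu(t)-\mu(0)|\ge c\big(\varepsilon^2\sqrt t+\varepsilon^3t\big)\qquad\text{for all }1\le t\le c'\varepsilon^{-3}.$$

*Proof.* See Appendix E. ∎

**Remark 3.** In Theorem 4, the linear term takes over when the tips of the system move about the CoM at speeds comparable to the orbital speed. The theorem therefore limits what can be proved from a rate bound alone. It does not describe a feasible maneuver.

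## 5. Numerical Illustration

We evaluate (7) for a system of radius 2 m on a circular orbit of radius 7000 km, so that $\varepsilon\approx2.86\times10^{-7}$. Suppose that the root-mean-square deformation speed never exceeds 1 cm/s, which gives $\|w\|\le4.64$. Take $|S(0)|\le1$, $\rho=0.999$ and $v=1.001$.

Table 1 compares the resulting bound with the integral of the largest torque, using $|\tau_2|\le3/(2\rho^3)$. The entries are evaluations of the two inequalities, rounded upward.

*Table 1. Upper bounds on $|\mu(t)-\mu(0)|/|\mu(0)|$.*

| Duration | Integrated torque | Theorem 1 |
|---|---|---|
| 1 day | $1.2\times10^{-11}$ | $6.5\times10^{-12}$ |
| 30 days | $3.5\times10^{-10}$ | $3.5\times10^{-11}$ |
| 1 year | $4.2\times10^{-9}$ | $1.3\times10^{-10}$ |
| 10 years | $4.2\times10^{-8}$ | $3.9\times10^{-10}$ |

These bounds hold for any mass distribution and any number of joints. They measure only the error caused by the finite size and the motion of the system. Drag and oblateness are separate and much larger effects at this altitude.

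## 6. Conclusion

For rate-limited arms, the conservation assumption of the LPKE is more accurate than the size of the gravity-gradient torque suggests. While the orbit stays in $\mathcal K$, the drift is at most of order $\varepsilon^2\sqrt{\nu t}+\varepsilon^3t$, and both terms occur. On circular orbits, for nondegenerate planar arms with large $\nu$, the Kepler solution already has the best worst-case order of accuracy among all prescribed orbits.

The lower bounds require $\nu\ge\nu_0$, and we have not computed $\nu_0$. It remains open here whether limits on joint acceleration reduce the exponent $1/2$ for spatial motion.

## Appendix A. Proof of Lemma 2

We have $J(\gamma\times J\gamma)=B\gamma\times\gamma$. Indeed, in principal axes the first component of each side is $J_1(J_3-J_2)\gamma_2\gamma_3$, and the other components follow cyclically. Since $S=J\omega$,

$$2S\cdot\tau_2=\frac6{|r|^3}\,\omega\cdot(B\gamma\times\gamma)=\frac3{|r|^3}\,\gamma\cdot[\tilde\omega,B]\gamma .$$

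Differentiate $F=|S|^2-3\,r\cdot Br/|r|^5$ and insert (5). The commutator cancels $2S\cdot\tau_2$, and the remaining terms are (6).

For the bound, write $\dot J=[\tilde\omega,J]+D$. Every unit vector $a$ satisfies

$$|a\cdot Da|=2\Big|\int(a\times y)\cdot(a\times w)\,dm\Big|\le2\|w\|.$$

The adjugate commutes with conjugation by rotations. So by (5), $\sum_i\dot q_i\,b\cdot N_ib$ is the derivative of $\gamma\cdot(\operatorname{adj}J)\gamma$ in the direction $D$.

Now $\gamma\cdot(\operatorname{adj}J)\gamma$ is the determinant of the quadratic form $J$ restricted to $\gamma^\perp$. In an orthonormal basis $a_1,a_2$ that diagonalizes this restriction, its derivative is

$$(a_2\cdot Ja_2)(a_1\cdot Da_1)+(a_1\cdot Ja_1)(a_2\cdot Da_2).$$

This is at most $4\|w\|$ in modulus. ∎

## Appendix B. Proof of Theorem 1

We have $0\le B\le\mathbb I_3$ and $|5(\gamma\cdot\dot r)\gamma-2\dot r|\le3v$. Lemma 2 and (4) give

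$$\dot F\le12\rho^{-3}\|w\|+9v\rho^{-4}+6\varepsilon\rho^{-4}|S|,\qquad F\le|S|^2\le F+3\rho^{-3}.$$

Let $Y_0$ be the quantity under the square root in (7). For $t'\le t$, integration gives

$$|S(t')|^2\le Y(t'):=Y_0+6\varepsilon\rho^{-4}\int_0^{t'}|S| .$$

Hence $(\sqrt Y)'\le3\varepsilon\rho^{-4}$, which proves (7).

With (2) and $L\le C\nu t$, this bounds the drift by $C(\varepsilon^2\sqrt{\nu t}+\varepsilon^3t)$. The drift is also at most $C_1\varepsilon^2t$. The smaller of the two bounds gives (8). ∎

## Appendix C. Proof of Theorem 2

All constructions are stopped at $T_\varepsilon$. For type P only the selected joint is used, and replacing $z$ by $-z$ gives the other sign. The constants $K,\delta,\kappa,\nu_0$ are chosen in this order.

**Step 1: Reorientation.** There are $L_1,c_1>0$ with the following property. From any state under consideration, some joint path of length at most $L_1$ in the maximum norm, executed at zero spin with $r$ frozen, ends with $z\cdot\tau_2\ge2c_1$.

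For type S, condition (S2) implies that some shape has a non-spherical inertia. By (S1), this shape can be reached with any attitude. Choose the attitude so that $\gamma$ bisects axes of largest and smallest moment, and $\gamma\times J\gamma$ points along the projection of $z$ onto $\gamma^\perp$. This projection has length at least $\sqrt3/2$.

For type P, $z\cdot(\gamma\times J\gamma)$ is half the difference of the in-plane moments times $\sin2\psi$, where $\psi$ is the angle between $\gamma$ and a principal axis. By (P2), $2\psi$ sweeps an interval of fixed length greater than $\pi$. So $\sin 2\psi$ takes values of both signs that are bounded away from zero.

**Step 2: Linear growth.** Choose $K>L_1$ with $c_1(K-L_1)-C_1L_1\ge c_1K/2$. Divide time into steps of duration $K/\nu$. In each step, execute the path of Step 1 in time $L_1/\nu$ and then lock the joints. Continue until the first step boundary $t_1$ at which $|S|\ge\delta\nu$.

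By (1), during one step the attitude differs from its zero-spin value by a rotation of angle at most

$$\int|\omega|\,dt\le CK(\delta+K/\nu^2).$$

Also $r$ moves by $O(K/\nu)$, and $\tau'=O(\varepsilon)$. For small $\delta$ and large $\nu_0$, we thus have $z\cdot\tau\ge c_1$ while the joints are locked. Each step raises $z\cdot S$ by at least $c_1K/(2\nu)$. For large $\nu_0$ it follows that

$$z\cdot(S(t)-S(0))\ge c_1t/4\qquad(1\le t\le t_1). \tag{9}$$

If $t_1$ is not reached before $T_\varepsilon$, this proves the theorem. Otherwise, take $\delta\nu_0\ge4(S_{\max}+C_1)$, so that $t_1\ge1$. Then (9) gives $t_1\le C\nu$.

We next move to the pumping shape $q_*$. For type S it is given by Definition 1. For type P, let $N$ be the matrix in (5) for the selected joint, and choose $q_*$ inside the stroke so that $N(q_*)$ is not scalar on the mirror plane. Such a shape exists. Otherwise, by (5), the traceless in-plane part of $B$ would be constant at zero spin, and the principal axes would not turn.

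The move takes time $O(1/\nu)$ and ends at a time $t_2\le C\nu$. For large $\nu_0$ we have $|S|\ge3\delta\nu/4$ on $[t_1,t_2]$.

**Step 3: One pumping cycle.** Suppose that at time $t'$ we have $q=q_*$ and $G:=|S(t')|\ge\delta\nu/2$. Put $s=S(t')/G$. The cycle lasts $1/G$, and we use the fast time $\xi=G(t-t')\in[0,1]$.

Consider the free motion of the locked system,

$$\frac{du}{d\xi}=u\times I(q_*)^{-1}u,\qquad \frac{db_0}{d\xi}=b_0\times I(q_*)^{-1}u,$$

with $u(0)=R(t')^Ts$ and $b_0(0)=b(t')$. Define

$$m_i(\xi)=b_0\cdot N_i(q_*)b_0,\qquad \bar m=\int_0^1m\,d\xi,\qquad V=\int_0^1|m-\bar m|^2d\xi .$$

Command the joint motion

$$q=q_*-\eta\int_0^\xi(m-\bar m)\,d\xi',\qquad \eta=\frac{\kappa\nu}{G}\le\frac{2\kappa}{\delta}.$$

It returns to $q_*$, and $\dot q=-\kappa\nu(m-\bar m)$. For small $\kappa$ it is $\nu$-limited and respects the joint ranges.

During the cycle, $S/G=s+O(G^{-2})$ and $r=r(t')+O(1/G)$. In the fast time, the attitude equation in (1) therefore differs from the free one by $O(\eta+G^{-2})$. Gronwall's inequality gives $b\cdot N_i(q)b=m_i+O(\eta+1/G)$. Integrating (6) over the cycle, we obtain

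$$\Delta F=\frac{3\eta V}{|r(t')|^3}+O\Big(\eta^2+\frac1G+\varepsilon\Big).$$

Theorem 1 gives $G\le C\sqrt\nu/\varepsilon$ for $t'\le T_\varepsilon$. So the mean rate of change of $F$ over the cycle satisfies

$$G\,\Delta F\ge\kappa\nu\Big[cV-C\Big(\frac\kappa\delta+\frac1{\kappa\sqrt\nu}\Big)\Big], \tag{10}$$

with $c$ and $C$ independent of $\kappa$.

**Step 4: Positivity of $V$.** For type S, suppose that $V=0$. Then $m$ is constant, and (S2) forces $b_0$ to be constant. Hence $I^{-1}u=h(\xi)b_0$ for a continuous scalar $h$. Since $|u|=1$, both $h$ and $u$ are constant, and $h\ne0$. Then $u\times I^{-1}u=0$, so $u$ is parallel to $b_0$. This means that $\gamma(t')\times s=0$.

For type P, $b_0$ rotates uniformly in the mirror plane. By the choice of $q_*$, $m$ is a nonconstant sinusoid, so $V>0$.

In both cases $V$ depends continuously on $(u(0),b_0(0))$. By compactness, $V\ge V_0>0$ whenever $|\gamma(t')\times s|\ge\alpha_0$.

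**Step 5: Summation.** Repeat the cycle from time $t_2$, and group consecutive cycles into blocks of duration between 1 and 2. Suppose that $|S|\ge\delta\nu/2$ throughout a block. For large $\nu_0$, Lemma 1 applies to $S/|S|$, and each cycle lasts at most $\alpha_0/4$. The cycles with $V\ge V_0$ then have total duration at least $\alpha_0/2$, and all other cycles have $V\ge0$. Choose $\kappa$ small and then $\nu_0$ large. By (10), $F$ increases over the block by at least $c_2\nu$.

We have $F=|S|^2+O(1)$. After $j$ such blocks,

$$|S|^2\ge(3\delta\nu/4)^2-C+c_2\nu j .$$

Within the next block $|S|$ changes by at most $2C_1$. For large $\nu_0$ it therefore stays above $\delta\nu/2$, and the argument continues by induction.

Since $t_2\le C\nu$, we conclude that $|S(t)|^2\ge c\nu t$ for $t_1\le t\le T_\varepsilon$. On this interval $|S|\ge2S_{\max}$, so $|S(t)-S(0)|\ge|S(t)|/2$. In the planar case $z\cdot S$ is positive at $t_1$ and never vanishes afterwards. Together with (9) and (2), this proves the theorem. ∎

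## Appendix D. Proof of Theorem 3

Use equinoctial elements [17], referred to the initial orbital plane. They are smooth coordinates near $\mathcal K$, including at zero eccentricity. Five of them are constant along Kepler motions. The sixth, the mean longitude $\lambda$, advances at the rate $(1-e^2)^{3/2}/|\mu|^3$, where $e$ is the osculating eccentricity.

The perturbing acceleration in (1) is $O(\varepsilon^2)$, so it changes each of these six rates by $O(\varepsilon^2)$. The first five elements thus move by $O(\varepsilon^2t)$, and

$$|e^2-e_0^2|\le C(e_0\varepsilon^2t+\varepsilon^4t^2).$$

Since $|\mu(0)|^2=1-e_0^2$, we obtain for $t\le T_\varepsilon$

$$\lambda(t)=\lambda(0)+\int_0^t\frac{|\mu(0)|^3}{|\mu|^3}\,dt'+O\big(\varepsilon^2t+e_0\varepsilon^2t^2+\varepsilon^4t^3\big). \tag{11}$$

Put $X=\varepsilon^2t\,\sigma(t)$. For $t\ge1$ we have $\sigma\ge\sqrt t$. The three error terms in (11) are therefore at most

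$$X/\sqrt t,\qquad X\,e_0t/\sigma(t),\qquad X^2. \tag{12}$$

*(i)* By (8), the integrand in (11) is $1+O(\varepsilon^2\sigma(t))$ on $[0,t]$. Position is a smooth function of the elements, so the claim follows from (12) when $X\le1$. When $X>1$, it holds because $r$ and $r_K$ are bounded.

*(ii)* Take the two planar motions of Theorem 2. Choose $c'\le c_*$, so that $t\le T_\varepsilon$. For these motions,

$$|\mu_\pm|=|\mu(0)|-\varepsilon^2z\cdot(S_\pm-S(0)).$$

Hence $|\mu_-|-|\mu_+|$ lies between $c\,\varepsilon^2\sigma$ and $C\varepsilon^2\sigma$ after time one, and is $O(\varepsilon^2)$ before. For $t\ge2$ we also have $\int_1^t\sigma\ge t\sigma(t)/4$.

For large $t_0$ and small $c'$, the errors (12) are a small fraction of $X$. So (11) gives

$$cX\le\lambda_+-\lambda_-\le CX\le\pi .$$

On the initial ellipse, position is a bi-Lipschitz function of $\lambda$ modulo $2\pi$, uniformly in $e_0\le e_{\max}$. The other elements contribute $O(\varepsilon^2t)$. Thus $|r_+-r_-|\ge cX-CX/\sqrt t$, and enlarging $t_0$ completes the proof. ∎

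## Appendix E. Proof of Theorem 4

**Step 1: The manipulator.** Take six homogeneous balls of mass $1/6$ and radius $l/4$, joined by massless struts. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the base axes. In the reference shape:

- Bodies 0, 2 and 4 are centered at $\sqrt{3.9}\,l\,\mathbf e_3$, $-\sqrt{3.9}\,l\,\mathbf e_3$ and $0$.
- Bodies 5, 1 and 3 are centered at $l(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3,0)$ for $j=0,1,2$.
- Joints 1 and 2 share the axis through the center of Body 1 parallel to $\mathbf e_1$.
- Joints 3 and 4 share the axis through the center of Body 3 parallel to $\mathbf e_3$.
- Joint 5 has the axis through the center of Body 5 parallel to $\mathbf e_2$.

Choose $l$ so small that $|x|\le1$ in all shapes. We use only motions with $q_2=-q_1$ and $q_4=-q_3$. Bodies 1, 3 and 5 then act as three orthogonal rotors, and the mass distribution is fixed in the base frame. Summing the moments gives

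$$I=\operatorname{diag}(I_\perp,I_\perp,I_\perp/3),\qquad I_\perp=\tfrac{63}{40}l^2 .$$

Each ball gravitates as a point mass. The two axial balls cancel in $W_3$, and (3) gives

$$W_3=k|r|^{-4}\operatorname{Re}(b_1+ib_2)^3,\qquad k=\tfrac5{16}l^3 .$$

The spatial angular velocity of the base is $J^{-1}S+\Omega_c$, where $\Omega_c$ is an invertible linear function of the three rotor rates. Every $\Omega_c$ with $|\Omega_c|\le c\nu$ is available.

The manipulator is of type P for joint 5. The mirror plane is spanned by $\mathbf e_1$ and $\mathbf e_3$, the in-plane moments differ, and at zero spin the base counter-rotates in proportion to $q_5$. The stroke may comprise several revolutions.

Below we choose constants $d,\Lambda,\nu,c'$ in this order, and then take $\varepsilon$ small.

**Step 2: Spin-up.** Start from a planar state with $S=0$ on a circular orbit. Write $G=|S|$ and $s=S/G$. Follow the motion of Theorem 2 until the first time $t_*$ at which $G=\Lambda/\varepsilon$. For small $\varepsilon$, that motion has $G(T_\varepsilon)\ge c\sqrt{\nu c_*}/\varepsilon$. So $t_*\le T_\varepsilon$ once $\nu$ is large enough.

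**Step 3: The resonant motion.** For $t\ge t_*$, let $E(t)\in\mathbf{SO}(3)$ have angular velocity $s\times\dot s$ and satisfy $E\mathbf e_3=s$. This angular velocity is $O(1/G)$. Impose

$$R=E\,\mathrm{Rot}_3(\phi)\,\mathrm{Rot}_1(\vartheta)\,\mathrm{Rot}_3(\chi),$$

where $\mathrm{Rot}_j$ denotes rotation about $\mathbf e_j$. With $a=R\mathbf e_3$, we have

$$J^{-1}S=\frac G{I_\perp}\,(s+2\cos\vartheta\;a).$$

Prescribe

$$\dot\phi=\frac G{I_\perp},\qquad \dot\chi=\frac{2G\cos\vartheta}{I_\perp}+\dot\beta ,$$

with $\vartheta(t)$ and $\beta(t)$ at our disposal. The required control satisfies $|\Omega_c|\le|\dot s|+|\dot\vartheta|+|\dot\beta|$.

At $t_*$ we have $\vartheta=\pi/2$. Lower it to $\pi/3$ in unit time, with $\dot\beta=0$. This changes $G$ by at most $C_1$. From then on keep $\vartheta=\pi/3$, and normalize $\beta$ so that $\chi=\phi+\beta$.

Write $E^T\gamma=(\operatorname{Re}\zeta,\operatorname{Im}\zeta,\gamma\cdot s)$, so that $|\zeta|=|\gamma\times s|$. Then

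$$b_1+ib_2=\mathrm e^{-i\chi}\Big(\tfrac34\zeta\,\mathrm e^{-i\phi}+\tfrac14\bar\zeta\,\mathrm e^{i\phi}+\tfrac{\sqrt3}2\,i\,\gamma\cdot s\Big). \tag{13}$$

Divide time into intervals of length $d$, where $1/d$ is an integer. At the start of each, select a phase for which $\bar\zeta^3\mathrm e^{-3i\beta}=i|\zeta|^3$. Turn $\beta$ to this phase in time $d^2$, and then hold it. Thus $|\dot\beta|\le\pi/d^2$, and the motion is $\nu$-limited for large $\nu$.

The estimates below hold while the orbit is in $\mathcal K$ and $G\ge\Lambda/(2\varepsilon)$. They refer to consecutive unit intervals starting at $t_*+1$. The Lipschitz constant of $\zeta$ does not depend on $d$. By Lemma 1, on each unit interval,

$$\int|r|^{-4}\operatorname{Im}\big(\bar\zeta^3\mathrm e^{-3i\beta}\big)\,dt\ge\int|r|^{-4}|\zeta|^3dt-Cd\ge c_3>0, \tag{14}$$

once $d$ is fixed small enough.

**Step 4: Averaging.** The variables $Z=(r,\dot r,E,\beta)$ have bounded time derivatives. Let $f(\phi,Z)$ be smooth and periodic in its angles, with mean $\langle f\rangle$ over $\phi$. Let $\Phi$ be a periodic primitive of $f-\langle f\rangle$ in $\phi$. Then

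$$f-\langle f\rangle=\frac d{dt}\Big(\frac{I_\perp\Phi}{G}\Big)+O(1/G).$$

On a unit interval we may therefore replace $f$ by $\langle f\rangle$, with an error $O(\varepsilon/\Lambda)$ in the integral. The implicit constant does not depend on $\Lambda$ or $\nu$.

Rotation about $s$ changes $\phi$ at fixed $\chi$. Hence $\dot G=s\cdot\tau=-\partial_\phi W$, where the derivative is taken before substituting $\chi=\phi+\beta$. Since $I$ is axisymmetric, $W_2$ does not depend on $\chi$, and $\partial_\phi W_2$ has mean zero.

In the cube of (13), the only term that survives averaging is $\frac1{64}\bar\zeta^3\mathrm e^{3i(\phi-\chi)}$. So on each unit interval,

$$\Delta G=\frac{3k\varepsilon}{64}\int|r|^{-4}\operatorname{Im}\big(\bar\zeta^3\mathrm e^{-3i\beta}\big)\,dt+O\Big(\frac\varepsilon\Lambda+\varepsilon^2\Big).$$

For large $\Lambda$ and small $\varepsilon$, (14) gives $c_4\varepsilon\le\Delta G\le C\varepsilon$. By induction,

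$$\frac\Lambda\varepsilon-2C_1+c_4\varepsilon(t-t_*-2)\le G(t)\le\frac\Lambda\varepsilon+2C_1+C\varepsilon t. \tag{15}$$

In particular, the condition $G\ge\Lambda/(2\varepsilon)$ persists.

**Step 5: The orbit stays in $\mathcal K$.** We have

$$\dot H=-\varepsilon^2\nabla_rW_2\cdot\dot r+O(\varepsilon^3).$$

The mean $\langle W_2\rangle$ depends only on $r$ and $E$, so

$$\frac d{dt}\langle W_2\rangle=\nabla_r\langle W_2\rangle\cdot\dot r+O(1/G).$$

By the averaging estimate of Step 4, $H+\varepsilon^2\langle W_2\rangle$ changes by $O(\varepsilon^3)$ on each unit interval. Since $t_*\le T_\varepsilon$,

$$|H(t)-H(0)|\le d_0/2+C\varepsilon^2+C\varepsilon^3t .$$

By (2) and (15),

$$|\mu(t)-\mu(0)|=\varepsilon^2G\le\Lambda\varepsilon+C\varepsilon^2+C\varepsilon^3t .$$

For small $c'$ and $\varepsilon$, both deviations stay below $d_0$ when $t\le c'\varepsilon^{-3}$. The orbit therefore cannot leave $\mathcal K$ before that time.

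Finally, for $1\le t\le t_*$, Theorem 2 gives $G\ge c\sqrt t$, and $\varepsilon t\le\sqrt t$ there. For $t\ge t_*$, inequality (15) and $t_*\le\varepsilon^{-2}$ give $G\ge c(\varepsilon^{-1}+\varepsilon t)$, and $\varepsilon^{-1}+\varepsilon t\ge2\sqrt t$. In both ranges $G\ge c(\sqrt t+\varepsilon t)$, and (2) proves the theorem. ∎
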